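# ON THE EXACT WORST-CASE EFFICIENCY OF CONTINUOUS MYOPIC SAMPLE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ericson [5] showed how to choose, for each budget, real sample sizes $n$ that minimize the posterior variance $v(n)=\pi(N+M)^{-1}\pi^t$. His solution may withdraw observations from a stratum as the budget grows, so it cannot always be followed when the final budget is unknown. This paper determines the worst-case loss of the myopic rule, which spends continuously wherever the variance falls fastest. For every normal prior, every cost vector and every budget, the myopic variance is at most $1.1080\ldots$ times the minimum. Given $1.3455\ldots$ times the budget, the myopic rule does at least as well as the optimum. When the number of strata is unrestricted, neither constant can be improved. They are two points of an explicit curve giving the exact trade-off between variance and budget.

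## 1. INTRODUCTION AND APPLICATIONS

Consider $k$ strata whose means $\mu_i$ have a normal prior with positive definite precision matrix $M$. Sampling errors are independent and normal, with known variances. The precision $n_i\ge0$ of the sample mean in stratum $i$ will be called its sample size and treated as a real number. For a row vector $\pi\neq0$, the posterior variance of $\sum\pi_i\mu_i$ is

$$v(n)=\pi(N+M)^{-1}\pi^t,\qquad N=\operatorname{diag}(n). \tag{1}$$

Given unit costs $c_i>0$, put

$$v^*(C)=\min\{v(n):\ n\ge0,\ cn^t\le C\}. \tag{2}$$

Ericson [4], [5] traced the minimizer for all $C>0$. Theorem 2(b) of [5] provides for a stratum which is sampled at one budget and abandoned at a larger one. An observation, however, cannot be returned. An experimenter who does not know when the money will stop needs sample sizes that only increase.

Ericson's formula $\partial v/\partial n_i=-t_i^2(n)$, where $t(n)=\pi(N+M)^{-1}$, suggests a rule of this kind.

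DEFINITION: A *path* is a function $n(s)\ge0$, $s\ge0$, with nondecreasing coordinates and $cn(s)^t=s$. It is *myopic* if $n_i$ is locally constant at every $s$ at which $t_i^2(n(s))/c_i<\max_j t_j^2(n(s))/c_j$.

For example, take

$$M=\begin{bmatrix}5&10\\10&21\end{bmatrix},\qquad \pi=(1,5),\qquad c=(1,1).$$

Here $t(n)$ is proportional to $(n_2-29,\ 15+5n_1)$. The myopic path samples the first stratum until $n_1=2.8$ and then turns to the second. At $C=20$ it has reached $(2.8,17.2)$, with variance $0.6728\ldots$. The optimum is $(0,20)$, with variance $0.6285\ldots$, so the loss is 7 percent. We ask how large the loss can be with many strata and an arbitrary prior.

Call a pair of positive numbers $(\rho,\sigma)$ *guaranteed* if

$$v(n(\sigma C))\le\rho\,v^*(C) \tag{3}$$

for all $k,M,\pi,c$, all myopic paths and all $C>0$. Define

$$\Phi(r)=\frac12\ln\frac1{r-1}-\frac r2-\frac{r^2}4,\qquad 
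\Psi(\rho)=\sqrt{\rho(\rho-1)}+\ln\left(\sqrt\rho+\sqrt{\rho-1}\right).$$

On $(1,2)$ the function $\Phi$ decreases from $+\infty$ to $-2$. Hence for $\rho\ge1$ the equations

$$\Phi(r)=\Psi(\rho),\qquad S(\rho)=r^2/\rho \tag{4}$$

determine $r\in(1,2)$ and a continuous, strictly decreasing function $S$. Theorems 1 and 2 below show that

> $(\rho,\sigma)$ *is guaranteed if and only if* $\rho\ge1$ *and* $\sigma\ge S(\rho)$.

In particular, a myopic survey is more than 90.2 percent efficient whenever it is stopped. With 34.6 percent more money it determines $\sum\pi_i\mu_i$ at least as precisely as any allocation planned for the original budget.

The rule is a continuous form of the sequential design methods of Wynn [14] and Fedorov [6]. For the classical stratified variance, which is a sum over strata, Kadane [7] showed that one ordering of the observations is optimal wherever it is truncated.

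The closest work on correlated priors is that of Liang, Mu and Syrgkanis [8]. For $\pi>0$ and equal costs they give conditions under which one path is optimal at all budgets. It suffices, for instance, that $M$ be diagonally dominant or have nonpositive off-diagonal entries. They also show that such a path need not exist. The present bounds require no condition on $M$ beyond positive definiteness.

For selection of one observation at a time, Bian et al. [1] and Chamon and Ribeiro [2] give guarantees that depend on the data. Mussmann [9] finds the worst-case risk ratio, up to constant factors, in terms of a leverage parameter.

In the continuous problem one can apply the standard greedy argument [10] to the concave function $1/v$ [11]. It gives (3) with $\rho=1/(1-e^{-\sigma})$. This is $1.58\ldots$ at $\sigma=1$, and it exceeds 1 for every $\sigma$. The exact curve (4) appears to be new.

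## 2. PRELIMINARIES

Replacing $n_i$, $\pi_i$ and $m_{ij}$ by $c_in_i$, $\sqrt{c_i}\,\pi_i$ and $\sqrt{c_ic_j}\,m_{ij}$ preserves (1), (2) and the myopic property. We therefore take all $c_i=1$. Every path is then Lipschitz.

It is convenient to work with the precision $1/v$ and with the vector $x(n)=t(n)/v(n)$. This vector lies in the hyperplane $H=\{y: y\pi^t=1\}$. The following facts are standard in design theory; see [11] and [12].

LEMMA 1: For $y\in H$ and $x=x(n)$,

$$y(N+M)x^t=\frac1{v(n)},\qquad y(N+M)y^t=\frac1{v(n)}+(y-x)(N+M)(y-x)^t, \tag{5}$$

and

$$\frac1{v^*(C)}\le yMy^t+C\max_i y_i^2. \tag{6}$$

PROOF: The first identity follows from $(N+M)x^t=\pi^t/v(n)$. The second follows on expanding its last term. Thus $1/v(n)\le yMy^t+\sum n_iy_i^2$ for every $n$, which gives (6). ∎

A path is myopic when it spends only on coordinates for which $|x_i(n)|$ is largest. This definition makes sense for any continuous vector function $x(n)$, and the next lemma holds in that generality.

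LEMMA 2: Let $n^\nu$ be a sequence of paths. Suppose that, for each $T,\eta>0$ and all large $\nu$, each coordinate $n_i^\nu$ is locally constant at every $s\le T$ at which

$$|x_i(n^\nu(s))|<\max_j|x_j(n^\nu(s))|-\eta. \tag{7}$$

Then a subsequence converges, uniformly on bounded intervals, to a myopic path.

PROOF: By the Arzelà–Ascoli theorem a subsequence converges to a path $n$. Suppose $|x_i(n(s))|$ is not maximal. Then, for some $\eta>0$, (7) holds on a fixed interval about $s$ for all large $\nu$ in the subsequence. The $n_i^\nu$ are constant on that interval, and hence so is $n_i$. ∎

The lemma applies, as $\delta\to0$, to the *step rule*, which repeatedly spends an amount $\delta$ on a stratum that is best at the start of the step. Thus myopic paths exist. Uniqueness will not be needed.

Fix a myopic path and write

$$x(s)=x(n(s)),\qquad f(s)=\frac1{v(n(s))},\qquad \Lambda(s)=\max_i|x_i(s)|>0.$$

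These functions are locally Lipschitz. Also put $\|y\|_s^2=y(N(s)+M)y^t$. For almost every $s$, the derivative $n'(s)$ is a probability vector supported where $|x_i(s)|=\Lambda(s)$.

LEMMA 3: Along a myopic path:

a) $f'=\Lambda^2$.

b) $1/\Lambda$ is concave and nondecreasing on $[0,\infty)$.

c) For almost every $s$, and all $d$ with $d\pi^t=0$,

$$\big(dN'(s)x(s)^t\big)^2\le-\Lambda(s)\Lambda'(s)\,\|d\|_s^2 .$$

PROOF: Applying the first identity in (5) at $s_1$ and at $s_2>s_1$ gives

$$f(s_2)-f(s_1)=x(s_1)\big(N(s_2)-N(s_1)\big)x(s_2)^t. \tag{8}$$

Hence $f'=xN'x^t=\Lambda^2$ almost everywhere. Since $\Lambda$ is continuous, a) follows.

Put $g=1/\Lambda$. By a) and (8),

$$\int_{s_1}^{s_2}\frac{ds}{g(s)^2}\le\frac{s_2-s_1}{g(s_1)g(s_2)}. \tag{9}$$

A positive affine function satisfies (9) with equality. If $g$ were not concave, it would lie strictly below one of its chords throughout the interior of some interval. This would contradict (9) on that interval. A positive concave function on $[0,\infty)$ is nondecreasing, so b) holds.

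For c), take $s>0$ at which $n$, $x$ and $\Lambda$ are differentiable. Differentiating the identity $d(N+M)x^t=0$ gives

$$dN'x^t=-d(N+M)x'^{\,t}. \tag{10}$$

If $|x_i(s)|=\Lambda(s)$, then the nonnegative function $\Lambda^2-x_i^2$ vanishes at $s$, so $x_ix_i'=\Lambda\Lambda'$ there. Since $x'\pi^t=0$, we may put $d=x'(s)$ in (10). This yields $\|x'\|_s^2=-\Lambda\Lambda'$. Now apply the Cauchy–Schwarz inequality to (10). ∎

The passage from (9) to concavity is classical in the theory of monotone matrix functions of order two [3]. What matters here is that myopic precision curves satisfy (9).

## 3. BASIC RESULTS

Fix $\rho\ge1$ and let $r$ be given by (4). Set

$$w=\frac2r-1,\qquad \kappa=1-w^2=\frac{4(r-1)}{r^2}.$$

Then $0<w<1$ and $r<1/w$. Direct substitution shows that

$$\Phi(r)=\operatorname{artanh}w-\frac{r-w}{\kappa}. \tag{11}$$

Define

$$m(\lambda)=1-\min(w,1/\lambda)^2\quad(\lambda\ge1),\qquad 
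G(\lambda)=\int_r^\lambda\frac{d\xi}{m(\xi)}\quad(\lambda\ge r).$$

Thus $m$ is the function $1-\lambda^{-2}$, made constant on $[1,1/w]$. This flattening is an instance of the level-function device for inequalities restricted to monotone functions [13].

LEMMA 4:

a) $G(\lambda)\le\rho\lambda$ for all $\lambda\ge r$. If $\rho>1$, equality holds at $\Lambda_0=\sqrt{\rho/(\rho-1)}$, and $\Lambda_0>1/w$.

b) There is a continuously differentiable function $\omega\ge1/\rho$ on $(r,\infty)$, equal to $\lambda/G(\lambda)$ near $r$, such that

$$-\lambda\,\omega'=\omega\,\frac{(\omega-m)_+}{m}. \tag{12}$$

PROOF: For $\lambda\ge1/w$, integration and (11) give

$$\rho\lambda-G(\lambda)=(\rho-1)\lambda+\operatorname{artanh}(1/\lambda)-\Phi(r).$$

The infimum over $\lambda>1$ of the sum of the first two terms on the right is $\Psi(\rho)=\Phi(r)$. For $\rho>1$ it is attained at $\Lambda_0$. Also

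$$\operatorname{artanh}(1/\Lambda_0)<\Psi(\rho)=\Phi(r)<\operatorname{artanh}w,$$

so $\Lambda_0>1/w$. On $[r,1/w]$ the ratio $G(\lambda)/\lambda=(1-r/\lambda)/\kappa$ is increasing. This proves a).

Since $m$ is nondecreasing, $G$ is concave. Therefore $G-\lambda/m=G-\lambda G'$ is nondecreasing, and it is negative at $r$. Let $\lambda_1\in(r,\infty]$ be its first zero, with $\lambda_1=\infty$ if there is none.

For $\lambda<\lambda_1$ put $\omega=\lambda/G$. There $\omega>m$, and (12) follows by differentiation. If $\lambda_1$ is finite, then $\omega=m$ and $\omega'=0$ at $\lambda_1$. Continue $\omega$ as a constant beyond that point, so that $\omega\le m$ and (12) still holds. By a), $\omega\ge1/\rho$ throughout. ∎

THEOREM 1: Let $\rho\ge1$ and $\sigma\ge S(\rho)$. For every problem (1), (2), every myopic path and every $C>0$,

$$\frac1{v^*(C/\sigma)}-\frac1{v(0)}\le\rho\left[\frac1{v(n(C))}-\frac1{v(0)}\right]. \tag{13}$$

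In particular, $(\rho,\sigma)$ is guaranteed.

PROOF: It suffices to take $\sigma=r^2/\rho$. Multiplying $\pi$ by a positive constant changes neither the myopic paths nor the truth of (13), so assume $\Lambda(C)=1$. By Lemma 3b), $\Lambda\ge1$ on $[0,C]$.

If $\Lambda(0)\le r$, apply (6) with $y=x(0)$. This gives $1/v^*(C/\sigma)\le f(0)+\rho C$. Since $f(C)-f(0)\ge C$, (13) follows.

Otherwise choose $u\in(0,C)$ with $\Lambda(u)=r$, and put

$$y=x(u),\qquad E(s)=\|y-x(s)\|_s^2=\|y\|_s^2-f(s).$$

The last equality comes from (5). By (6),

$$1/v^*(C/\sigma)\le f(0)+E(0)+\rho C.$$

In view of Lemma 3a), it is enough to show that

$$E(0)\le\rho\int_0^C(\Lambda^2-1)\,ds. \tag{14}$$

Let $\ell(s)=1/r+\beta(s-u)$ be a supporting line of the concave function $1/\Lambda$ at $u$. Then $\ell>0$ and $\Lambda\ge1/\ell$ on $[0,C]$. Moreover $\ell(C)\ge1$, so $\beta>0$. In particular, $\Lambda(s)-r$ is at least a positive multiple of $u-s$ for $s<u$.

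We first bound $E(0)$ by an integral over $[0,u]$. For almost every $s<u$ define $L=yN'x^t/\Lambda$, where $x=x(s)$. Since $xN'x^t=\Lambda^2$, the Cauchy–Schwarz inequality gives $yN'y^t\ge L^2$. Together with Lemma 3c) for $d=y-x$, this yields

$$E'\ge L^2-\Lambda^2,\qquad -\frac{\Lambda'}{\Lambda}\,E\ge(L-\Lambda)^2. \tag{15}$$

Evaluate $\omega$ and $m$ at $\Lambda(s)$, and write $\theta=(\omega-m)_+/m$. By (12) and (15),

$$\frac d{ds}\big[\omega(\Lambda)E\big]\ \ge\ \omega\big[\theta(L-\Lambda)^2+L^2-\Lambda^2\big]\ \ge\ -\frac{\omega}{1+\theta}\,\Lambda^2\ \ge\ -m\Lambda^2 .$$

The middle inequality is obtained by minimizing over $L$. The last holds because $\omega/(1+\theta)=\min(\omega,m)$.

As $s\uparrow u$, we have $E(s)=O((u-s)^2)$, because $x$ is Lipschitz. Also $\omega(\Lambda(s))=O(1/(u-s))$. Their product therefore tends to zero. Integrating, and using $\omega\ge1/\rho$, we obtain

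$$\frac{E(0)}\rho\le\int_0^u m(\Lambda)\Lambda^2\,ds=\int_0^u(\Lambda^2-1)\,ds+\int_0^u(1-w^2\Lambda^2)_+\,ds. \tag{16}$$

It remains to absorb the last integral. Since $\Lambda\ge1/\ell$,

$$\int_0^u(1-w^2\Lambda^2)_+\,ds\le\frac1\beta\int_w^{1/r}\Big(1-\frac{w^2}{\ell^2}\Big)d\ell=\frac r\beta\Big(\frac1r-w\Big)^2 .$$

Since also $\Lambda\ge1$ and $\ell(C)\ge1$,

$$\int_u^C(\Lambda^2-1)\,ds\ge\frac1\beta\int_{1/r}^1\Big(\frac1{\ell^2}-1\Big)d\ell=\frac r\beta\Big(1-\frac1r\Big)^2 .$$

The two right sides are equal, by the definition of $w$. Thus (16) implies (14), and (13) is proved. Because $\rho\ge1$, (13) implies (3). ∎

## 4. THE WORST CASE

Equality in (15) suggests examples in which $x(s)$ moves along a straight line. Such examples arise when the stratum means are nearly linear functions of two unknowns: the quantity to be estimated and one nuisance parameter. In those constructed below, the myopic rule visits the strata one after another, whereas it would have been better to sample only the last.

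LEMMA 5: Let $\Lambda_0>1$, and let $h$ be a positive nonincreasing step function on $[1,\Lambda_0]$. Suppose it takes $k\ge2$ values $h_1<\dots<h_k$, each on an interval of positive length. Put

$$I=\int_1^{\Lambda_0}h\,d\lambda,\qquad C=\int_1^{\Lambda_0}\frac{h^2}{\lambda^2}\,d\lambda,\qquad Q=\int_1^{\Lambda_0}h^2\,d\lambda .$$

Suppose that $\rho,\sigma>0$ and

$$\Lambda_0-\frac I{h_1}>-1,\qquad R\equiv\frac{(I+h_k)^2}{\Lambda_0+\sigma h_k^2/C}>\rho Q. \tag{17}$$

Then there is a problem (1), (2) with $k$ strata in which every myopic path satisfies $v(n(C))>\rho\,v^*(C/\sigma)$.

PROOF: The relation $b=\int_\lambda^{\Lambda_0}h$ defines $\lambda$ as a convex, decreasing, piecewise linear function of $b\in[0,I]$. Write it as $\max_jL_j(b)$, where $L_j$ is affine with slope $-1/h_j$. In particular,

$$L_1(b)=\Lambda_0-b/h_1,\qquad L_k(b)=(I+h_k-b)/h_k .$$

For $b\le I$ we have $\max_jL_j(b)\ge1$, while $L_j(b)\ge L_j(I)\ge L_1(I)>-1$ by (17). Hence $\max_j|L_j(b)|$ is attained only at positive values.

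Consider first the limiting problem with precision

$$\bar f(n)=\min_b\Big\{\frac{b^2}{\Lambda_0}+\sum_jn_jL_j(b)^2\Big\}. \tag{18}$$

In this problem $x(n)$ is $(L_1(b),\dots,L_k(b))$, evaluated at the minimizing $b$. That minimizer satisfies $b/\Lambda_0=\sum n_jL_j(b)/h_j$. Along any myopic path we have $b(0)=0$, and differentiation gives

$$Jb'=\sum_j\frac{n_j'L_j(b)}{h_j},\qquad J=\frac1{\Lambda_0}+\sum_j\frac{n_j}{h_j^2}.$$

Thus $b$ increases strictly as long as $b\le I$. Except at finitely many times, therefore, just one $L_j(b)$ equals the maximum $\Lambda$, and only that stratum is sampled. At those times

$$J'=\frac1{h_j^2},\qquad \Lambda'=-\frac{b'}{h_j}=-\frac{\Lambda}{Jh_j^2}.$$

It follows that $J\Lambda$ keeps its initial value 1, so $\Lambda'=-\Lambda^2/h(\Lambda)^2$. Also $d\bar f/ds=\Lambda^2$. Consequently $\Lambda$ falls from $\Lambda_0$ to 1 at budget $C$, and $\bar f(n(C))=Q$.

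On the other hand, if the amount $C/\sigma$ is spent entirely on stratum $k$, the minimum in (18) is $R$.

We now pass to a positive definite matrix. Choose $\epsilon>0$ with $\epsilon+R>\rho(\epsilon+Q)$. The line

$$\mathcal L=\{(L_1(b),\dots,L_k(b)):b\in\mathbb R\}$$

misses the origin, since $L_1$ and $L_2$ agree only at a point where both are positive. It therefore spans a plane $V$. Choose $\pi$, and a positive definite $M_0$, such that on $\mathcal L$

$$y\pi^t=1,\qquad yM_0y^t=\epsilon+b^2/\Lambda_0 .$$

Let $P$ be the orthogonal projection on $V^\perp$, and put $M_\nu=M_0+\nu P$.

By (5), $x_\nu(n)$ minimizes $y(N+M_\nu)y^t$ on $H$, and the minimum is $1/v_\nu(n)$. For bounded $n$ these minima are bounded uniformly in $\nu$. The minimizers are therefore bounded, and their distance from $V$ tends to zero.

If $n_\nu\to n$, every limit point of $x_\nu(n_\nu)$ thus lies in $V\cap H=\mathcal L$. Comparison with any other point of $\mathcal L$ shows that it is the unique minimizer in (18). Hence $x_\nu\to x$ and $1/v_\nu\to\epsilon+\bar f$, uniformly on bounded sets.

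By Lemma 2, every sequence of myopic paths $n^\nu$ for the matrices $M_\nu$ has a subsequence converging to a myopic path of the limiting problem. It follows that $1/v_\nu(n^\nu(C))\to\epsilon+Q$, however the paths are chosen. Since $\liminf 1/v_\nu^*(C/\sigma)\ge\epsilon+R$, any sufficiently large $\nu$ gives the required problem. ∎

THEOREM 2: If $(\rho,\sigma)$ is guaranteed, then $\rho\ge1$ and $\sigma\ge S(\rho)$.

PROOF: Letting $C\to0$ in (3) shows that $\rho\ge1$.

Suppose first that $\rho>1$. Use the notation of Section 3, with $\Lambda_0=\sqrt{\rho/(\rho-1)}$. We evaluate the quantities of Lemma 5 for the continuous function $h=1/m$. Its extreme values $h(\Lambda_0)=\rho$ and $h(1)=1/\kappa$ take the places of $h_1$ and $h_k$.

By Lemma 4a),

$$I=G(\Lambda_0)+\frac{r-1}\kappa=\rho\Lambda_0+\frac{r-1}\kappa .$$

Next,

$$C=\frac{1-w}{\kappa^2}-\frac12\left[\frac\lambda{\lambda^2-1}+\operatorname{artanh}\frac1\lambda\right]_{1/w}^{\Lambda_0}=\frac r{2\kappa}+\frac r{2\kappa}=\frac r\kappa .$$

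Here the bracket at $\Lambda_0$ equals $\Psi(\rho)=\Phi(r)$, and (11) has been used.

Finally, $Q-C=\int_1^{\Lambda_0}(1-\lambda^{-2})h^2\,d\lambda$. On $[1/w,\Lambda_0]$ the integrand is $1/m$. The integral over $[1,1/w]$ is

$$\frac{(1-w)^2}{w\kappa^2}=\frac{1/w-r}{\kappa}=G(1/w).$$

Hence $Q-C=G(\Lambda_0)$, and

$$Q=\rho\Lambda_0+\frac r\kappa=I+h(1).$$

The first condition in (17) holds, because

$$\Lambda_0-\frac I\rho=-\frac{r-1}{\rho\kappa}=-\frac{r^2}{4\rho}>-1 .$$

For the second, we have

$$R=\frac{Q^2}{\Lambda_0+\sigma/(r\kappa)} .$$

This equals $\rho Q$ at $\sigma=r^2/\rho=S(\rho)$, and exceeds $\rho Q$ for every smaller $\sigma$.

If $\sigma<S(\rho)$, both inequalities in (17) are therefore strict. They persist when $h$ is replaced by a nonincreasing step function sufficiently close to it in the uniform norm. Lemma 5 then shows that $(\rho,\sigma)$ is not guaranteed.

If $(1,\sigma)$ is guaranteed, so is $(\rho,\sigma)$ for every $\rho>1$. Thus $\sigma\ge S(\rho)$ for all such $\rho$, and $\sigma\ge S(1)$ by continuity. ∎

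## 5. THE CONSTANTS, AND OTHER DESIGN PROBLEMS

COROLLARY: Let $\rho^*=1.1080\ldots$ and $\sigma^*=1.3455\ldots$ be the roots of

$$\Phi(\sqrt{\rho^*})=\Psi(\rho^*),\qquad \Phi(\sqrt{\sigma^*})=0 .$$

Taken over all $k$, all problems (1), (2), all myopic paths and all budgets:

a) The supremum of $v(n(C))/v^*(C)$ is $\rho^*$.

b) The least $\sigma$ for which $v(n(\sigma C))\le v^*(C)$ always holds is $\sigma^*$.

PROOF: The two equations say that $S(\rho^*)=1$ and $S(1)=\sigma^*$, so Theorems 1 and 2 apply. As to the numerical values, $\Phi(\sqrt\rho)-\Psi(\rho)$ is about $1.5\times10^{-4}$ at $\rho=1.1080$ and $-6.7\times10^{-4}$ at $1.1081$. Similarly, $\Phi(\sqrt\sigma)$ is about $7\times10^{-5}$ at $\sigma=1.3455$ and $-1.1\times10^{-4}$ at $1.3456$. ∎

Two intermediate values are $S(1.01)=1.236\ldots$ and $S(1.05)=1.105\ldots$.

The same curve governs Bayesian linear regression, even when several linear combinations are to be estimated.

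THEOREM 3: Replace (1) by

$$v(n)=\sum_{j=1}^q\pi_j\Big(M+\sum_{i=1}^kn_iA_i\Big)^{-1}\pi_j^t,$$

where $M$ is positive definite of any order, the $A_i$ are positive semidefinite, and the $\pi_j$ are not all zero. Call a path myopic if it spends only where $-c_i^{-1}\partial v/\partial n_i$ is largest, in the sense of Section 1. Then (3) holds throughout this class of problems if and only if $\rho\ge1$ and $\sigma\ge S(\rho)$.

PROOF: Necessity follows from Theorem 2. For sufficiency, absorb the costs in the $A_i$. Concatenating the $\pi_j$, and replacing each matrix by the direct sum of $q$ copies, reduces the problem to $q=1$.

Now write $N=\sum n_iA_i$, and replace $|y_i|$ everywhere by $|y|_i=(yA_iy^t)^{1/2}$. If $\Lambda(s)=0$ for some $s$, then $x(s)A_i=0$ for all $i$. In that case $v$ is constant and there is nothing to prove.

Otherwise, observe that Lemmas 1 and 3 and Theorem 1 used the diagonal form of $N$ only through

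$$yNy^t=\sum n_i|y|_i^2,\qquad |yA_iz^t|\le|y|_i\,|z|_i,\qquad (|x|_i^2)'=2xA_ix'^{\,t}.$$

These remain true, so the proofs apply unchanged. ∎

All these results concern real sample sizes. For a fixed problem and budget, Lemma 2 transfers the upper bounds to the step rule in the limit $\delta\to0$, but no bound for a fixed step is asserted. Theorem 2 allows $k$ to grow, and the best constants for a fixed $k$ are not determined here. Nor is it claimed that the myopic path is the best of all nondecreasing paths.
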